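# When More Pairwise Constraints Erase the Decision Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Yan (2007) estimate a linear decision boundary in $\mathbb R^p$ from $n$ pairs, each marked as same-class or different-class. They fit a symmetric matrix with $D=p(p+1)/2$ free entries by least squares, with ridge parameter $\lambda_n$, and keep its top eigenvector. In this paper we find the exact high-dimensional accuracy of this estimator when $n$ is comparable to $D$. Suppose the examples are standard Gaussian, the labeling rule is arbitrary, and $n/D\to1$. Then the squared cosine between the estimator and the population least squares vector $\beta$ tends to $(1-\ell_*/\ell)_+$, where
$$\ell^2=\lim\Big[\Big(\frac{n-D}{p}\Big)^2+n\lambda_n\Big]>0,\qquad \ell_*=\lim\frac{1-|\beta|^4}{2|\beta|^4}.$$
As constraints are added, a lightly penalized estimator is therefore consistent, then orthogonal to $\beta$, and then consistent again. The proof compares the top eigenvalue of the fitted matrix with that of a spiked Gaussian matrix, and the comparison remains valid at the interpolation threshold.

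## 1. Introduction

A pairwise constraint tells us whether two examples have the same label. Zhang and Yan (2007) showed that one regression and one eigenvector computation turn such constraints into a classifier. For fixed $p$, their estimator is consistent up to sign whenever $n\to\infty$ and $\lambda_n\to0$, and their simulations use $\lambda_n=0$. They also remarked that raising the dimension of the regression from $p$ to $D$ does little harm to the variance.

We ask when the dimension $D$ does matter. The squared error of a regression is known to peak when the numbers of observations and coefficients agree. That does not settle the question, because the method discards all of the fitted matrix except one eigenvector. An error of squared Frobenius norm $p$ can be tolerated if it is spread over the spectrum, whereas a single large eigenvalue destroys the estimate.

We show that the extreme eigenvalues behave as if the error were a Gaussian matrix. This gives a sharp region of failure, bounded by a parabola in the coordinates $((n-D)/p,\ n\lambda_n)$. The region depends on the labeling rule only through $|\beta|$. We make no single-index assumption, and the regression residuals may depend on the examples.

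## 2. Review

Let $X\sim N(0,I_p)$, and let $Y\in\{\pm1\}$ have any conditional law given $X$. The population least squares vector is $\beta=\mathbb E[XY]$, and $|\beta|^2\le2/\pi$. We observe $n$ independent triples $(x_i^L,x_i^R,\tilde y_i)$. Each is formed from two independent copies of $(X,Y)$, with $\tilde y_i=y_i^Ly_i^R$.

Let $\mathbb S$ be the space of symmetric $p\times p$ matrices, with $\langle U,V\rangle=\operatorname{tr}UV$. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for operator norms, and $s_1(\cdot)$ for the largest eigenvalue. The map $V\mapsto\langle U,V\rangle U$ is written $U\otimes U$. Let $\Pi$ be the projection of $\mathbb S$ onto the diagonal matrices, and set
$$\Lambda=I+\Pi,\qquad A_i=\tfrac12\big(x_i^L(x_i^R)^T+x_i^R(x_i^L)^T\big).$$

The penalty of Zhang and Yan is $\lambda_n|\mathsf{vech}\,\Theta|^2=\frac12\lambda_n\langle\Theta,\Lambda\Theta\rangle$. Their fitted matrix is therefore
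$$\hat\Theta=\hat\Theta_\lambda=\arg\min_{\Theta\in\mathbb S}\Big\{\sum_{i=1}^n(\tilde y_i-\langle A_i,\Theta\rangle)^2+\lambda\langle\Theta,\Lambda\Theta\rangle\Big\},\qquad\lambda=\frac{n\lambda_n}2.\tag{1}$$
At $\lambda=0$ we take the limit $\lambda\downarrow0$. The estimator is $\hat\alpha=\sqrt{s_1(\hat\Theta)}\,\mathbf u_1$, where $\mathbf u_1$ is a top unit eigenvector of $\hat\Theta$.

Put $\Theta^*=\beta\beta^T$ and $e_i=\tilde y_i-\langle A_i,\Theta^*\rangle$. Independence within a pair gives
$$\mathbb E[A\otimes A]=I,\qquad\mathbb E[eA]=0,\qquad\sigma^2:=\mathbb Ee^2=1-|\beta|^4\in[\tfrac12,1].\tag{2}$$
The middle identity is Theorem 1 of Zhang and Yan in this setting. Every moment of $e$ is bounded uniformly in $p$.

## 3. The Method

Our plan is to replace the constraints, one at a time, by direct observations of $\Theta^*$ in Gaussian noise. We first choose the weight and the noise level of these observations.

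For $\lambda>0$, let $N>(D-n)_+$ be the unique solution of $NN'=\lambda(n+N)$, where $N'=n+N-D$. Define
$$\tau=\frac N\lambda=\frac{n+N}{N'}>1,\qquad T=\frac{\sigma^2(n+N)}{N+n/\tau},\qquad N_j=N+n-j.$$
Elementary algebra gives
$$(N+N')^2=(n-D)^2+4\lambda(n+N),\qquad N+\frac n\tau=N+N'-\lambda\ge\max(N,N'),\qquad N\le2\max(D,\lambda).\tag{3}$$

We call $(n,\lambda)$ **regular**, with constant $K\ge1$, if $n\le KD$, $\lambda\ge1/K$ and $p/K\le N\le KD$. Constants $c,C$ may depend on $K$. Regularity implies
$$n+N\asymp p^2,\quad\tau\le Cp^2,\quad\tfrac12\le T\le Cp,\quad TN'\le Cp^2,\quad\sum_{j=0}^nN_j^{-1}\le C\log p.\tag{4}$$

Let $g,g_1,\dots,g_n$ be standard Gaussian vectors in $\mathbb S$, independent of each other and of the data. For $0\le j\le n$, let $W_j$ minimize
$$\tau\sum_{i\le j}(e_i-\langle A_i,W\rangle)^2+\sum_{i>j}|W-\sqrt T\,g_i|^2+N\langle W+\Theta^*,\Lambda(W+\Theta^*)\rangle.$$
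With $S_j=\sum_{i\le j}A_i\otimes A_i$, the solution is
$$W_j=G_j\Big(\tau\sum_{i\le j}e_iA_i+\sqrt T\sum_{i>j}g_i-N\Lambda\Theta^*\Big),\qquad G_j=(\tau S_j+N_j+N\Pi)^{-1}.\tag{5}$$
At one end, $\Theta^*+W_n=\hat\Theta$. At the other, $\Theta^*+W_0$ has the law of
$$\Theta^g=(n+N\Lambda)^{-1}\big(n\Theta^*+\sqrt{nT}\,g\big).$$

Let $\bar W=\bar W_j$ be the minimizer when the $j$th term is deleted. Put $\bar G=(\tau S_{j-1}+N_j+N\Pi)^{-1}$. Then
$$\|\bar G\|\le N_j^{-1},\qquad\bar G-G_{j-1}=\bar GG_{j-1}\preceq\bar G^2,\qquad G_{j-1}\preceq\bar G\preceq(1+N_j^{-1})G_{j-1}.\tag{6}$$
Write $q=\tau^{-1}+\langle A_j,\bar GA_j\rangle$ and $r=e_j-\langle A_j,\bar W\rangle$. The normal equations and the Sherman–Morrison formula give
$$G_j=\bar G-\frac{\bar GA_j\otimes\bar GA_j}q,\quad\Delta:=W_j-\bar W=\frac rq\,\bar GA_j,\quad\Delta':=W_{j-1}-\bar W=G_{j-1}(\sqrt T\,g_j-\bar W).\tag{7}$$
We will show that $\Delta$ and $\Delta'$ have almost the same average effect on the top eigenvalue. Expectation over the $j$th pair and $g_j$ alone is denoted by $\mathbb E_j$.

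## 4. Analysis

Our main result gives the limiting direction and length of $\hat\alpha$.

**Theorem 1.** *Let $p\to\infty$ with $|\beta|^2\to\rho>0$, $n/D\to a\in(0,\infty)$, $0\le\lambda_n\to0$ and*
$$\sqrt{\Big(\frac{n-D}p\Big)^2+n\lambda_n}\ \to\ \ell\in(0,\infty].$$
*If $a<1$, assume also that $\max_i|\beta_i|\to0$. Put $\ell_*=(1-\rho^2)/(2\rho^2)$ and $a_1=\min(a,1)$. Then, in probability,*
$$\cos^2\angle(\hat\alpha,\beta)\to\Big(1-\frac{\ell_*}\ell\Big)_+,\qquad|\hat\alpha|^2\to\begin{cases}a_1\rho\,(1+\ell_*/\ell),&\ell>\ell_*,\\2\rho\sqrt{\ell_*/\ell},&\ell\le\ell_*.\end{cases}$$

The proof rests on two statements. The first is proved in Sections 4.1–4.4 and the second in Section 4.5.

**Theorem 2.** *Let $(n,\lambda)$ be regular with constant $K$. For every $\epsilon>0$, every deterministic $B\in\mathbb S$, and every $\psi\in C^2(\mathbb R)$ with $|\psi'|,|\psi''|\le1$,*
$$\big|\mathbb E\psi(s_1(\hat\Theta+B))-\mathbb E\psi(s_1(\Theta^g+B))\big|\le C_{K,\epsilon}\,p^{-1/8+\epsilon}.$$

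**Lemma 3.** *Suppose $D/K\le n\le KD$ and $d:=|n-D|\ge p/K$. Let $\lambda_*=1$ if $n<D$, and $\lambda_*=d/p$ if $n>D$.*

*(a) For fixed $\eta>0$, the pairs $(n,\lambda)$ with $\eta\lambda_*\le\lambda\le KD$ are regular, with a constant depending only on $K$ and $\eta$.*

*(b) With probability tending to one, $\|\hat\Theta_\lambda-\hat\Theta_{\eta\lambda_*}\|\le C_K\eta$ for all $0<\eta\le1$ and $0\le\lambda\le\eta\lambda_*$.*

**Proof of Theorem 1.** Let $w=\beta/|\beta|$ and $\nu^2=(1-\rho^2)/(2\ell)$. For $\theta>0$, the spiked Gaussian matrix satisfies (Benaych-Georges & Nadakuditi, 2011)
$$s_1\big(\theta ww^T+\nu\sqrt{2/p}\;g\big)\to\phi(\theta,\nu):=\begin{cases}\theta+\nu^2/\theta,&\theta>\nu,\\2\nu,&\theta\le\nu,\end{cases}$$
in probability. We claim that for each fixed $x>-a_1\rho$,
$$s_1(\hat\Theta+xww^T)\to\phi(a_1\rho+x,\nu)\quad\text{in probability.}\tag{8}$$

Suppose first that the sequence is regular with a fixed constant. Since $\lambda=o(D)$, we have $NN'=o(D^2)$. Together with $N'-N=n-D$, this gives $N/D\to(1-a)_+$. Now
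$$\Theta^g=\Big(I-\frac N{n+2N}\Pi\Big)\frac{n\Theta^*+\sqrt{nT}\,g}{n+N}.$$
The term containing $\Pi$ tends to zero in operator norm. Indeed $\|\Pi g\|=O_P(\sqrt{\log p})$, and either $N/n\to0$ or $\|\Pi\Theta^*\|\to0$.

Next, $n/(n+N)\to a_1$, and (3) gives $(N+N')/p\to\ell$. If $\ell<\infty$, then $a=1$ and $\lambda=O(1)$, so $pT/(2n)\to\nu^2$. If $\ell=\infty$, then $T=o(p)$. In both cases
$$\Theta^g=a_1\rho\,ww^T+\nu\sqrt{2/p}\;g+o_P(1)$$
in operator norm, and Theorem 2 yields (8).

For general sequences we argue along subsequences. If $d/p\to0$, then $\lambda$ is bounded below, and (3) gives $N\ge cp$. This case is regular. So is the case $d\ge cp$, $\lambda\ge c\lambda_*$, by Lemma 3(a). In the remaining case, $\lambda/\lambda_*\to0$ and $d/p\to\ell$. Apply the regular case to the penalty $\eta\lambda_*$, whose value of $\ell$ tends to the original one as $\eta\downarrow0$. Lemma 3(b) and the continuity of $\phi$ then give (8).

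Taking $x=0$ gives the limit of $|\hat\alpha|^2$. The left side of (8) is convex in $x$, and $(\mathbf u_1^Tw)^2$ is a subgradient at $0$. The right side is differentiable at $0$. Bounding the subgradient by difference quotients on either side shows that
$$(\mathbf u_1^Tw)^2\to\partial_\theta\phi(a_1\rho,\nu)=(1-\ell_*/\ell)_+.\qquad\blacksquare$$

**Corollary 4.** *Assume the hypotheses of Theorem 1.*

*(a) If $a\ge1$, then $\min_\pm|\hat\alpha\pm\beta|\to0$ in probability if and only if $\ell=\infty$.*

*(b) If $Y=\operatorname{sign}(w^TX)$, then $\ell_*=\pi^2/8-1/2$. The classification error of the better of $\pm\hat\alpha$ tends to $\pi^{-1}\arcsin\sqrt{\min(1,\ell_*/\ell)}$.*

**Proof.** Part (a) follows from the two limits. In (b) we have $\beta=\sqrt{2/\pi}\,w$, and the error of a homogeneous halfspace is its angle with $w$ divided by $\pi$. ∎

**Conventions.** An event is *overwhelming* if it fails with probability $O(p^{-L})$ for every $L$. We write $\xi\prec\zeta$, or $\xi=O_\prec(\zeta)$, if $|\xi|\le p^\epsilon\zeta$ is overwhelming for every $\epsilon>0$, uniformly in all indices. By hypercontractivity, a polynomial of bounded degree in Gaussian variables is $\prec$ its $L^2$ norm. We use this conditionally as well.

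In Sections 4.2–4.4, $(n,\lambda)$ is regular and $p$ is large. Since $q\ge1/\tau\ge cp^{-2}$, all variables there have polynomially bounded moments. We may therefore take expectations, including $\mathbb E_j$, of $\prec$ bounds.

### 4.1. Moments of One Constraint

For a positive semidefinite operator $M=\sum_sm_sU_s\otimes U_s$ on $\mathbb S$, define
$$Q_M=\langle A,MA\rangle,\qquad R_M=\sum_sm_sU_s^2,\qquad\chi(M)=\max_{|v|=1}\langle vv^T,M(vv^T)\rangle.$$
The $p\times p$ matrix $R_M$ is linear in $M$, and $\mathbb EQ_M=\operatorname{tr}M=\operatorname{tr}R_M$.

**Lemma 5.** *For $U,V\in\mathbb S$:*

*(a) $\|M^{1/2}U\|^2\le\chi(M)|U|^2$ and $\|R_M\|\le p\,\chi(M)$.*

*(b)* $$|\operatorname{Cov}(\langle A,U\rangle\langle A,V\rangle,Q_M)|\le2|\langle U,MV\rangle|+6\sqrt{\operatorname{tr}(U^2R_M)\operatorname{tr}(V^2R_M)}.$$
*In particular, $\operatorname{Var}Q_M\le(2\|M\|+6\|R_M\|)\operatorname{tr}M$ and $\mathbb E\langle A,U\rangle^4\le9|U|^4$.*

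*(c) $|\mathbb E[e\langle A,U\rangle(Q_M-\operatorname{tr}M)]|\le C\sqrt p\,\|R_M\|\,\|U\|$.*

**Proof.** (a) By the spectral decomposition of $V$, the seminorm $|M^{1/2}V|$ is at most $\chi(M)^{1/2}$ times the nuclear norm of $V$. Duality gives the first bound. For a unit vector $v$ and an orthonormal basis $(v_i)$,
$$v^TR_Mv=\sum_i\big|M^{1/2}\tfrac12(vv_i^T+v_iv^T)\big|^2\le p\,\chi(M).$$

(b) By Wick's formula, the covariance equals
$$2\langle U,MV\rangle+4\operatorname{tr}(UVR_M)+2\sum_sm_s\operatorname{tr}(UU_sVU_s).$$
Apply Cauchy–Schwarz to the last two terms, using $\sum_sm_s|UU_s|^2=\operatorname{tr}(U^2R_M)$. The same estimate shows that the map $\Phi(V)=\sum_sm_sU_sVU_s$ has norm at most $\|R_M\|$ on $\mathbb S$.

(c) Write $(x,y),(x',y')$ for the two members of the pair. Let $f_0=y-\beta^Tx$, and define $f_0'$ likewise. Then $e=f_0y'+(\beta^Tx)f_0'$. By symmetry it suffices to treat $f_0f'$ in place of $e$, where $f'$ is $y'$ or $\beta^Tx'$. With $\mathsf X=xx^T-I$ and $\mathsf X'=x'x'^T-I$,
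$$Q_M-\operatorname{tr}M=\langle R_M,\mathsf X\rangle+\langle R_M,\mathsf X'\rangle+\langle\mathsf X,\Phi\mathsf X'\rangle.$$
The first term contributes $\mathbb E[f_0\langle R_M,\mathsf X\rangle x]^TU\,\mathbb E[f'x']$. By Bessel's inequality this is at most $C|R_M|\|U\|\le C\sqrt p\|R_M\|\|U\|$ in absolute value. The second term is bounded in the same way.

The third term contributes $\sum_{i,k}U_{ik}\langle H_i,\Phi H_k'\rangle$, where $H_i=\mathbb E[f_0x_i\mathsf X]$ and $H_k'=\mathbb E[f'x_k'\mathsf X']$. Bessel's inequality gives $\sum_k|H_k'|^2\le Cp$. The tensor $(x_i\mathsf X)_i$ differs from the third Hermite tensor by linear functions of $x$, and $f_0$ is orthogonal to these. Hence $\sum_i|H_i|^2\le6\,\mathbb Ef_0^2\le6$. The contribution is thus at most $C\sqrt p\,\|U\|\|\Phi\|$. ∎

### 4.2. The Resolvent on Rank-One Matrices

The trivial bound on $\chi(G_j)$ is $1/N_j$, which can be of order $1/p$. The next lemma improves it to order $1/p^2$. Write $t(G)=\tau^{-1}+\operatorname{tr}G$.

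**Lemma 6.** *With overwhelming probability, $\chi(G_j)\le Cp^{-2}$ for all $j$. Moreover,*
$$|t(G_j)-1|\prec p^{-1/2}\min(1,N'/N_j)+p^{-1}.$$

**Proof.** Put $K_1=8\exp(37K+3)$. Let $J$ be the first $j$ at which $\chi(G_j)>K_1p^{-2}$ or $t(G_j)>1+p^{-1/4}$, with $J=\infty$ if there is none.

Fix a unit vector $v$, and let $m_j=\langle vv^T,G_j(vv^T)\rangle$. For $1\le j\le J$, set
$$U=\bar G(vv^T),\qquad z=\frac{|U|^2}{m_{j-1}},\qquad\xi=\frac{\langle U,A_j\rangle^2}{|U|^2\max(q,1)}.$$
Equations (6) and (7) give $z\le2/N_j$ and $m_j/m_{j-1}\le\exp(z(1-\xi))$. Since $j-1<J$, Lemma 5 gives $\mathbb E_j(q-1)_+^2\le4p^{-1/2}$. The fourth-moment bound then yields $\mathbb E_j\xi\ge1-6p^{-1/4}$ and $\mathbb E_j\xi^2\le9$. Using $\exp(-y)\le1-y+y^2/2$ for $y\ge0$, we obtain
$$\mathbb E_j(m_j/m_{j-1})^p\le\exp\big(12p^{3/4}/N_j+18p^2/N_j^2\big).$$
These exponents sum to at most $37Kp$. By the maximal inequality for supermartingales,
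$$\max_{j\le J}m_j\le\exp(37K+3)\,m_0$$
except with probability $\exp(-3p)$. Also $m_0\le2p^{-2}$.

Take a union bound over a $1/4$-net of the sphere with at most $9^p$ points. The nuclear norm of $vv^T-v'v'^T$ is at most $2|v-v'|$, so $\chi$ is at most four times its maximum over the net. Thus, overwhelmingly, $\chi(G_j)\le K_1p^{-2}$ for all $j\le J$, including $j=J$.

We now bound the trace. For $i\le j$, define $G_j^{(i)}$ by deleting $A_i$ from $S_j$ in $G_j$, and let $q_{ji}=\tau^{-1}+\langle A_i,G_j^{(i)}A_i\rangle$. The difference $G_j^{(i)}-G_j$ is positive semidefinite, of rank one and of norm at most $1/N$. It therefore changes the trace and $\|R\|$ by at most $K/p$. Apply Lemma 5(b) and hypercontractivity to each $q_{ji}$, conditionally on the other pairs. For fixed $\epsilon\in(0,1/4)$ we get, overwhelmingly,
$$|q_{ji}-t(G_j)|\le\delta:=p^{-1/2+\epsilon}\qquad(i\le j\le J).$$

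Take the trace of $G_jG_j^{-1}=I$. Since $\tau\langle A_i,G_jA_i\rangle=1-1/(\tau q_{ji})$ and $D=(N_j+j)(1-1/\tau)$, the result is
$$N_j\big(t(G_j)-1\big)+\frac1\tau\sum_{i\le j}\Big(1-\frac1{q_{ji}}\Big)=-N\operatorname{tr}(\Pi G_j)\in[-K_1N/p,\,0].\tag{9}$$
If $t(G_j)>1+\delta$, the left side is positive. If $t(G_j)<1-\delta$, it is less than $-N\delta$. Both are impossible, so $|t(G_j)-1|\le\delta$ for $j\le J$. Hence $J=\infty$. Substituting $|q_{ji}-1|\le2\delta$ and $j/\tau\le N'$ into (9) gives the remaining bound. ∎

By (6), the conclusions of Lemma 6 also hold for $\bar G$. Write $t=t(\bar G)=\mathbb E_jq$. For $G\in\{\bar G,G_{j-1}\}$, Lemma 5 gives, overwhelmingly and for all $U$,
$$\|R_G\|\le\frac Cp,\qquad\chi(G^2)\le\frac C{p^2N_j},\qquad\|GU\|\le\frac{C|U|}{p\sqrt{N_j}}.\tag{10}$$
It also gives
$$|q-t|+|t-1|\prec p^{-1/2},\qquad\frac1q=\frac1t-\frac{q-t}{t^2}+O_\prec(p^{-1}).\tag{11}$$

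### 4.3. The Size of the Error

Fix $j\ge1$. Let $u=|W_j|^2$, $\bar u=|\bar W|^2$, $u_0=T-\sigma^2$ and $L_j=N_j+j/\tau$.

**Lemma 7.** *We have $u+\bar u\prec T$ and $|u-\bar u|\prec1$. For every fixed integer $k\ge0$,*
$$\mathbb E\Big[\Big(u-u_0+\frac N{L_j}|\Pi W_j|^2\Big)u^k\Big]\prec\mathbb E\Big[(T+u)^k\Big(\sqrt u+\frac{T+u+T\|\bar W\|}{\sqrt p}\Big)\Big].\tag{12}$$

**Proof.** Put $h=\sqrt T\sum_{i>j}g_i$, $\hat r_i=e_i-\langle A_i,W_j\rangle$ and
$$\Xi_i=\tau\hat r_i(e_i-\hat r_i)-\sigma^2(1-\tau^{-1})+u/\tau.$$
The definition of $T$ implies $L_ju_0=(1-\tau^{-1})(j\sigma^2+(n-j)T)$. Pairing the normal equation for (5) with $W_j$ therefore gives
$$L_j(u-u_0)+N|\Pi W_j|^2=\sum_{i\le j}\Xi_i+\Big[\langle h,W_j\rangle-(n-j)T(1-\tau^{-1})\Big]-N\langle\Lambda\Theta^*,W_j\rangle.\tag{13}$$
The last term is at most $2L_j\sqrt u$ in absolute value.

For the bracket, note that $h$ is independent of $G_j$ and of $W_j-G_jh$. By Lemma 6 and $\operatorname{tr}G_j^2\prec1/N_j$,
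$$\langle h,G_jh\rangle=(n-j)T\big(1-\tau^{-1}+O_\prec(p^{-1/2})\big),\qquad|G_jh|^2\prec T.$$
It follows that $\langle h,W_j-G_jh\rangle\prec\sqrt{N_j}\,(T+u)$. So the bracket is $\prec L_jp^{-1/2}(T+u)$.

For the sum, exchangeability gives $\mathbb E[\sum_i\Xi_iu^k]=j\,\mathbb E[\Xi_ju^k]$. We have $r^2\prec1+\bar u$, $\langle\bar G\bar W,A_j\rangle\prec\sqrt{\bar u}/N_j$ and $|\bar GA_j|^2\le q/N_j$. Hence (7) gives
$$|u-\bar u|\prec(1+\bar u)/p.\tag{14}$$
Also $\hat r_j=r/(\tau q)$, so
$$\tau\hat r_j(e_j-\hat r_j)=\frac{e_j^2}q-\frac{e_j\langle A_j,\bar W\rangle}q-\frac{r^2}{\tau q^2}.$$
Expand $1/q$ in the middle term by (11). Equation (2), Lemma 5(c) and $|\bar W|\le\sqrt p\|\bar W\|$ show that its $\mathbb E_j$-mean is $\prec p^{-1/2}\|\bar W\|$. In the other two terms, use $q=1+O_\prec(p^{-1/2})$ and $\mathbb E_jr^2=\sigma^2+\bar u$. With $\omega=1+\|\bar W\|+\bar u/\tau$, this yields
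$$\mathbb E_j\Xi_j\prec p^{-1/2}\omega,\qquad\Xi_j\prec p^{1/2}\omega.$$
By (14), $|u^k-\bar u^k|\prec(T+u)^k/p$. Since $\bar u$ does not involve the $j$th pair,
$$\mathbb E[\Xi_ju^k]\prec p^{-1/2}\,\mathbb E[\omega(T+u)^k].$$
Finally, $L_j\ge N+n/\tau$ implies $j\omega/L_j\le2T(1+\|\bar W\|)+\bar u$. Multiplying (13) by $u^k/L_j$ and taking expectations proves (12).

Now drop the nonnegative term containing $\Pi$ from (12), and use $p^{-1/2}T\|\bar W\|\prec\sqrt{T(T+u)}$. The quantity $m=(\mathbb E(T+u)^{k+1})^{1/(k+1)}$ then satisfies
$$m^{k+1}\prec T^{1/2}m^{k+1/2}+p^{-1/2}m^{k+1}.$$
Thus $m\prec T$ for every $k$, which gives $u\prec T$. The other claims follow from (14). ∎

### 4.4. Replacing One Constraint

**Lemma 8.** *For $\mathsf D\in\{\Delta,\Delta'\}$,*
$$\|\mathsf D\|\prec p^{-1/2},\qquad\chi\big(\mathbb E_j[\mathsf D\otimes\mathsf D]\big)\prec\frac1{pN_j},\qquad\|\mathbb E_j\mathsf D^2\|+\mathbb E_j|\Pi\mathsf D|^2\prec\frac1{N_j}.$$
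*Moreover, $\|\mathbb E_j(\Delta-\Delta')\|\prec p^{-1/2}/N_j$.*

**Proof.** Lemma 7 gives $r^2\prec p$, and Lemma 5(a) gives $\|\bar GA_j\|^2\le\chi(\bar G)q\prec p^{-2}$. This bounds $\|\Delta\|$. For $G\in\{\bar G,G_{j-1}\}$, a Gaussian union bound over a net gives
$$\|\sqrt T\,Gg_j\|\prec\sqrt{Tp\,\chi(G^2)}\prec N_j^{-1/2}.\tag{15}$$
Together with (10), this bounds $\|\Delta'\|$.

Up to a negligible error, $\mathbb E_j[\mathsf D\otimes\mathsf D]\preceq O_\prec(p)\,G^2$, with $G=\bar G$ for $\Delta$ and $G=G_{j-1}$ for $\Delta'$. The second bound thus follows from (10). Each term in the third bound is at most $p$ times the quantity in the second, by Lemma 5(a) and the definition of $\chi$.

For the means, write $\mathbb E_j\Delta=\bar G(-\bar W+V)$, where $V=\mathbb E_j[rA_j/q]+\bar W$. We have $\mathbb E_j[rA_j]=-\bar W$. Bessel's inequality $|\mathbb E[fA]|^2\le\mathbb Ef^2$ and Lemma 5(b) give, respectively,
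$$|\mathbb E_j[e_j(q-t)A_j]|\prec p^{-1/2},\qquad|\mathbb E_j[\langle A_j,\bar W\rangle(q-t)A_j]|\prec|\bar W|/p.$$
Insert these into the expansion (11), and bound its remainder by Bessel's inequality. By Lemma 6 and (4),
$$|V|\prec|t-1|\sqrt T+p^{-1/2}\prec\sqrt{\frac{TN'}{pN_j}}+p^{-1/2}\le C\sqrt{\frac p{N_j}}.$$
Similarly, $\mathbb E_j\Delta'=\bar G(-\bar W+G_{j-1}\bar W)$ and $|G_{j-1}\bar W|\prec\sqrt p/N_j$. Subtract the two means and apply (10). ∎

We smooth the top eigenvalue by the convex function
$$F(W)=b^{-1}\log\operatorname{tr}\exp(b(W+B)),\qquad b\ge1.$$
It is 1-Lipschitz in operator norm and lies within $b^{-1}\log p$ of $s_1(W+B)$. Its gradient $\Gamma$ is positive semidefinite with trace one. Let $H$ be its Hessian, and write $H[U]=\langle U,HU\rangle$.

**Lemma 9.** *We have $0\le H[U]\le b\operatorname{tr}(\Gamma U^2)$. If $b\|U\|\le1$, then*
$$\big|F(W+U)-F(W)-\langle\Gamma,U\rangle-\tfrac12H[U]\big|\le Cb^2\|U\|\operatorname{tr}(\Gamma U^2).$$

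**Proof.** By scaling, take $b=1$. Let $P=\exp(W+B+xU)$, $f(x)=\operatorname{tr}P$ and $h(x)=\operatorname{tr}PU^2$. For $z_1,z_2,z_3\ge0$ summing to one,
$$|\operatorname{tr}(P^{z_1}UP^{z_2}UP^{z_3}U)|\le\|U\|h.$$
To see this, allow complex $z_i$. When their real parts form a vertex of the simplex, the imaginary powers are unitary, and the trace is at most $|P^{1/2}U|^2\|U\|$. The three-lines theorem extends the bound to the whole simplex.

Duhamel's formula now gives $|f'''|\le\|U\|h$ and $|h'|\le\|U\|h$. It also gives $0\le f''\le h$, by the arithmetic–geometric mean inequality in an eigenbasis of $P$. Furthermore, $|f'|\le\|U\|f$ and $f'^2\le fh$. Hence
$$(\log f)''\le h/f,\qquad|(\log f)'''|\le6\|U\|h/f.$$
The ratio $h/f$ changes by a bounded factor on $[0,1]$, so Taylor's theorem completes the proof. ∎

**Proof of Theorem 2.** All Taylor expansions are taken at $\bar W$, so $\Gamma$ and $H$ do not involve the $j$th pair or $g_j$.

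*Step 1: the squared error concentrates.* Take $b=1$ and $B=0$. Lemmas 8 and 9 give
$$\mathbb EF(\pm W_j)-\mathbb EF(\pm W_{j-1})\prec1/N_j.$$
Since $\mathbb E\|W_0\|\le C$, summation gives $\mathbb E\|W_j\|+\mathbb E\|\bar W_j\|\prec1$.

The nuclear norm of $\Pi\bar W$ is at most $\sqrt p\,|\bar W|\prec p$. Lemma 8 therefore gives
$$\mathbb E|\Pi W_j|^2-\mathbb E|\Pi W_{j-1}|^2\le2\,\mathbb E\langle\Pi\bar W,\mathbb E_j(\Delta-\Delta')\rangle+\mathbb E|\Pi\Delta|^2\prec\sqrt p/N_j.$$
Since $\mathbb E|\Pi W_0|^2\le C$, we get $\mathbb E|\Pi W_j|^2\prec\sqrt p$.

With these bounds, (12) reads $\mathbb E[(u-u_0)u^k]\prec p^{k+1/2}$. The cases $k=0,1$ give $\mathbb E(u-u_0)^2\prec p^{3/2}$, and so
$$\mathbb E|u-T|+\mathbb E|\bar u-T|\prec p^{3/4}.\tag{16}$$

*Step 2: the second-order terms match.* Now let $B$ be arbitrary and $b=p^{1/8}$. Put $M=\bar GH\bar G$ and $\mu=b/(pN_j)$. Lemma 9 and (10) give
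$$\operatorname{tr}M=\mathbb E_jH[\bar GA_j]\le b\|R_{\bar G^2}\|\prec\mu,\qquad\langle\bar W,M\bar W\rangle\le b\|\bar G\bar W\|^2\prec\mu.$$
We have $H[\Delta]=(r/q)^2Q_M$ and $(r/q)^2=\langle A_j,\bar W\rangle^2+O_\prec(\sqrt p)$. Apply Lemma 5(b), using
$$\operatorname{tr}(\bar W^2R_M)\le\|\bar W\|^2\operatorname{tr}M\prec\sqrt p\,\|\bar W\|\mu.$$
This gives
$$\mathbb E_jH[\Delta]=\bar u\operatorname{tr}M+O_\prec\big(\sqrt p\,\mu(1+\|\bar W\|)\big).$$

For the Gaussian observation, (6) gives
$$\Delta'=\sqrt T\,\bar Gg_j-G_{j-1}(\sqrt T\,\bar Gg_j+\bar W).$$
By (15) and (10), the two terms have operator norms $\prec N_j^{-1/2}$ and $\prec(pN_j)^{-1/2}$. Since $|\langle U,HV\rangle|\le b\|U\|\|V\|$,
$$\mathbb E_jH[\Delta']=T\operatorname{tr}M+O_\prec(\sqrt p\,\mu).$$
Step 1 now yields $\mathbb E\big|\mathbb E_j(H[\Delta]-H[\Delta'])\big|\prec bp^{-1/4}/N_j$.

*Step 3: summation.* For $\mathsf D\in\{\Delta,\Delta'\}$, Lemma 8 gives
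$$\mathbb E_j\langle\Gamma,\mathsf D\rangle^2\prec\frac1{pN_j},\qquad\mathbb E_j(\operatorname{tr}\Gamma\mathsf D^2)^2\prec\frac1{pN_j}.$$
Thus $\mathbb E_j(F(\bar W+\mathsf D)-F(\bar W))^2\prec b^2/(pN_j)$. This bounds the error made by linearizing $\psi$ at $F(\bar W)$. The three terms in the expansion of $F$ are controlled by Lemma 8, Step 2 and Lemma 9. Altogether,
$$\mathbb E\psi(F(W_j))-\mathbb E\psi(F(W_{j-1}))\prec\frac{p^{-1/2}+bp^{-1/4}+b^2p^{-1/2}}{N_j}\le\frac{3p^{-1/8}}{N_j}.$$
Sum over $j$ using (4), add the smoothing error $2b^{-1}\log p$, and replace $B$ by $B+\Theta^*$. No estimate depends on $B$. ∎

### 4.5. Small and Zero Penalties

**Proof of Lemma 3.** (a) By (3), only the lower bound on $N$ needs checking. If $n<D$, then $N\ge d$. If $n>D$, then $N(N+d)=\lambda(n+N)\ge\eta dp/2$, so $N\ge\min(d,\eta p/4)$.

We also record that
$$N\lambda_*\le Cd\qquad\text{when }\lambda=\lambda_*.\tag{17}$$
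For $n<D$, this follows from $N=d+N'$ and $N'^2\le n+N$. For $n>D$, it follows from $Nd\le NN'=d(n+N)/p$.

(b) We first show that, with probability tending to one,
$$\text{every nonzero eigenvalue of }S_n\text{ is at least }cd/p.\tag{18}$$

Consider a block of $m\le p$ pairs and an independent operator $M\succeq0$. For a unit vector $z\in\mathbb R^m$, let $f(z)=|M^{1/2}\sum_iz_iA_i|$. Condition on $M$ and on the left examples, which overwhelmingly satisfy $|x_i^L|^2\le2p$. Then $f(z)$ is the norm of a Gaussian vector. By Lemma 5(a), that vector has variance at most $2p\chi(M)$ in every direction. Gaussian concentration gives
$$\mathbb P\big(|f(z)-\bar f(z)|>y\big)\le2\exp\Big(-\frac{cy^2}{p\chi(M)}\Big),\qquad\bar f(z)^2=\sum_iz_i^2\,(x_i^L)^TR_Mx_i^L.\tag{19}$$

*The case $n<D$.* Split the pairs into $O(p)$ blocks of size at most $\gamma p$, with $\gamma\le1$ a constant chosen below. For a block $\mathcal B$, let $P$ project onto the orthogonal complement of $\{A_i:i\notin\mathcal B\}$. Its rank $d'$ is at least $d$.

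Apply Lemma 6 to the pairs outside $\mathcal B$, with penalty $1$, and call the final resolvent $G$. Then $P\preceq2NG$, so (17) gives $\chi(P)\le Cd/p^2$, with $C$ independent of $\gamma$. Each $(x_i^L)^TR_Px_i^L$ with $i\in\mathcal B$ has conditional mean $d'$ and variance at most $Cdd'/p$. Hence, for $M=P$, we overwhelmingly have $\bar f(z)^2=(1+o(1))d'$ for all $z$.

By (19), $f(z)/\sqrt{d'}\in[\frac34,\frac54]$ except with probability $2\exp(-cp)$. For small $\gamma$, we can take a union bound over all blocks and over a $1/4$-net for each. This gives $\sup f\le\frac53\sqrt{d'}$, and then $\inf f\ge\frac13\sqrt{d'}$. Therefore, for every $z\in\mathbb R^n$ and every block,
$$\Big|\sum_{i\le n}z_iA_i\Big|^2\ge\frac d9\sum_{i\in\mathcal B}z_i^2.$$
Summing over the blocks proves (18).

*The case $n>D$.* Set aside the last $m=\lfloor p/(2K)\rfloor\le d/2$ pairs. Let $Z_0$ and $Z_1$ be the maps $U\mapsto(\langle A_i,U\rangle)_i$ for the first $n-m$ and the last $m$ pairs. Choose $\lambda_0$ so that $(n-m,\lambda_0)$ has $N=\gamma m$, for a small constant $\gamma$. Then $\lambda_0\asymp d/p$, and this pair is regular. Let $G$ and $\tau$ be its final resolvent and its weight.

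Let $\mathcal V$ be spanned by the eigenvectors of $S_{n-m}$ with eigenvalue at most $\lambda_0$. By Lemma 6, $\dim\mathcal V/(3N)\le\operatorname{tr}G\le2$, so $\dim\mathcal V\le6\gamma m$.

We use the following consequence of Oliveira (2016, Theorem 1.1). There is an absolute $c_0>0$ such that $m$ i.i.d. isotropic vectors in dimension at most $c_0m$, whose unit marginals have fourth moments at most $9$, have empirical second moment $\succeq I/2$ with probability at least $1-2\exp(-c_0m)$. For $\gamma\le c_0/6$, this gives $|Z_1U|^2\ge m|U|^2/2$ on $\mathcal V$. In addition, (19) with $M=G$ and a net give $\|Z_1G^{1/2}\|\le C$.

Write $U=U_1+U_2$ with $U_1\in\mathcal V$ and $U_2\perp\mathcal V$. Then
$$\lambda_0|U_2|^2\le|Z_0U|^2,\qquad|Z_1U_2|^2\le C\langle U_2,G^{-1}U_2\rangle\le3C\tau|Z_0U|^2.$$
It follows that
$$\tfrac m2|U_1|^2\le2|Z_1U|^2+2|Z_1U_2|^2\le C\tau\langle U,S_nU\rangle.$$
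Since $\tau/m=\gamma/\lambda_0$, we get $|U|^2\le C\langle U,S_nU\rangle/\lambda_0$. This proves (18).

*Conclusion.* Let $\mu_i$ be the nonzero eigenvalues of $\Lambda^{-1/2}S_n\Lambda^{-1/2}$. By (18), $\mu_i\ge cd/p\ge c'\lambda_*$. In the corresponding eigenbasis, $\Lambda^{1/2}\hat\Theta_\lambda$ has coordinates $z_i/(\mu_i+\lambda)$, with $z_i$ independent of $\lambda$. It has no component in the kernel. For $U=\hat\Theta_\lambda-\hat\Theta_{\eta\lambda_*}$, this gives
$$\langle U,(S_n+\lambda_*\Lambda)U\rangle\le\eta^2\lambda_*^2\sum_i\frac{(\mu_i+\lambda_*)z_i^2}{\mu_i^4}\le C\eta^2\lambda_*^2\,\frac pd\,|\hat\Theta_{\lambda_*}|^2.$$
By (16), $|\hat\Theta_{\lambda_*}|^2\le Cp$ with probability tending to one. Let $G_n,\tau,N$ now belong to $(n,\lambda_*)$, so that $G_n^{-1}=\tau(S_n+\lambda_*\Lambda)$. Lemma 5(a), Lemma 6 and (17) give
$$\|U\|^2\le\chi(G_n)\langle U,G_n^{-1}U\rangle\le C\eta^2N\lambda_*/d\le C\eta^2.\qquad\blacksquare$$

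## 5. Numerical Illustration

For noise-free halfspace labels, $\ell_*\approx0.734$. The table evaluates the limit in Corollary 4(b) at $\lambda_n=0$. These are values of the formula, and no simulation was run.

| $(n-D)/p$ | $-100$ | $-10$ | $-1$ | $-0.7$ | $0.7$ | $1$ | $10$ | $100$ |
|---|---|---|---|---|---|---|---|---|
| Classification error | 0.027 | 0.087 | 0.327 | 0.500 | 0.500 | 0.327 | 0.087 | 0.027 |

Enlarging the sample by a vanishing fraction can thus raise the error from under 3% to chance level. Theorem 1 also gives the remedy: any penalty with $1/n\ll\lambda_n\ll1$ forces $\ell=\infty$. A penalty of order $1/n$, which corresponds to a fixed ridge constant on the summed loss, does not restore consistency at $n=D$.

## 6. Related Work

The estimator, its population identity and the notion of consistency up to sign are due to Zhang and Yan (2007). Later work on pairwise supervision includes unbiased risk estimators (Bao et al., 2018) and excess risk bounds for product models (Bao et al., 2022). The latter paper lists the sample complexity of the Zhang–Yan estimator as unknown.

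The peak of the squared error at interpolation was analyzed by Hastie et al. (2022), among others. Our method is closest to that of Cheng and Montanari (2024), who approximate the risk of ridge regression by the risk in a Gaussian sequence model. Our $N$ and $T$ are a reparametrization of their fixed point in the isotropic case, with a bias term omitted. We also borrow their device of adding rows while lowering a deterministic ridge, so that the resolvent is nearly a martingale. Misiakiewicz and Saeed (2024) extended that theory to features that include polynomials. These results describe the squared error, which does not determine the extreme eigenvalues of a fitted matrix.

For quadratic measurements with $n\asymp p^2$, Gaussian universality is known for optimal values and errors of convex programs (Erba et al., 2025; Koehler & Sohn, 2026). It is also known for overlaps and smooth linear spectral statistics of message passing iterates (Nguyen et al., 2026). Such averaged quantities do not detect a single outlying eigenvalue. Defilippis et al. (2025) describe the spectra of trained quadratic networks after passing to Gaussian measurements. The local law of Ma and Misiakiewicz (2026) treats the regular bulk and soft edges of a sample covariance matrix, whereas our window lies at its hard edge. We know of no earlier universality theorem for the top eigenvalue of the fitted matrix in this regime.

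The transition of an outlying eigenvalue goes back to Baik et al. (2005). Our replacement argument follows Lindeberg's principle (Chatterjee, 2006). Brailovskaya and van Handel (2024) prove spectral universality for sums of independent matrices, using trace inequalities like the one in Lemma 9. The matrix (1) is not such a sum. In Section 4.5, projecting a block away from the other rows follows Rudelson and Vershynin (2009). Vershynin (2020) uses a related distance argument for random tensors.

## 7. Conclusion and Future Work

In this paper we computed the limiting accuracy of least squares with pairwise constraints when $n$ is of order $p^2$. The estimator loses all correlation with $\beta$ when $0<\ell\le\ell_*$, and recovers its direction exactly when $\ell=\infty$.

Three cases are not covered. The first is the center $\ell=0$ of the failure region, which includes $n=D$ with no penalty. We expect orthogonality there too, but have not proved it. The second is $n=o(p^2)$. The third is correlated or non-Gaussian examples.
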